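# ON THE MANY-ARMED BANDIT PROBLEM WITH UNKNOWN MEANS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The many-armed bandit problem with two distributions is studied for normal distributions of variance one whose means are both unknown. When any two possible sets of good arms intersect, the least expected total number of trials on bad arms is found up to $O(\Delta^{-2})$, as the gap $\Delta$ between the means tends to $0$. For Rodman's model with one bad arm among $n\ge3$ it is $(4/n)\Delta^{-2}\{\log\log(1/\Delta)+\frac52\log\log\log(1/\Delta)+O(1)\}$. One policy attains this bound for all small gaps. Every policy whose loss is always finite loses at least this much, for some position of the bad arm, along a sequence of gaps.

**1. Introduction.** There are $n\ge2$ experiments. Those in an unknown set $S$, the good ones, yield observations from a distribution $P$, and the others yield observations from $Q$. The set $S$ belongs to a given family $\mathcal F$ of nonempty proper subsets of $\{1,\dots,n\}$. The loss of a policy is the expected number of trials made outside $S$ in an infinite sequence of trials. Rodman (1978) treated two families.

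Model (A): $\mathcal F$ consists of all sets with one element.

Model (B): $\mathcal F$ consists of all sets with $n-1$ elements.

Extending a theorem of Feldman (1962), he proved that for known $P\ne Q$, and any prior on $S$, the myopic policy is optimal and its loss is finite. For unit normal distributions a small distance $\Delta$ apart, his argument bounds the loss in model (B) by a multiple of $\Delta^{-2}$.

We determine how far the finiteness can be pushed when $P$ and $Q$ are not known. Let $P=N(\mu,1)$ and $Q=N(\mu-\Delta,1)$, with $\mu$ and $\Delta>0$ unknown. Call a policy *finite* if its loss is finite for all $S$, $\mu$ and $\Delta$. Model (A) has no finite policy. Model (B) with $n\ge3$ has one, because two experiments with the same distribution must both be good. In general, a finite policy exists exactly when any two members of $\mathcal F$ intersect. Our main result is that the best loss, in the worst case over $S$, is then

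$$\frac{2c(\mathcal F)}{\Delta^2}\Big(\log\log\frac1\Delta+\frac52\log\log\log\frac1\Delta\Big)+O\Big(\frac1{\Delta^2}\Big),\tag{1}$$

where $c(\mathcal F)$ is the value of a finite game. In model (B), $c(\mathcal F)=2/n$. The upper bound holds for all small $\Delta$, uniformly in $\mu$. The lower bound holds for every finite policy and every $\mu$, along a sequence $\Delta\to0$. The remainder in (1) has the order of Rodman's bound for known distributions. We also find, to the same accuracy, all possible trade-offs between the different sets $S$.

Finite loss has been obtained before from information about the best mean. Bubeck, Perchet and Rigollet (2013) assume that $\mu$ and a lower bound on $\Delta$ are known. Garivier, Ménard and Stoltz (2019) obtain a loss of order $\Delta^{-2}\log(1/\Delta)$ from $\mu$ alone; Example 2 below gives the analogue of (1) for that case. The sufficient condition of Lattimore and Munos (2014) requires that the mean of one best experiment identify it as best, which fails in model (B). Restricting play to a random set of experiments that must contain a good one is used for finite horizons by Ji et al. (2026).

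The iterated logarithm comes from tests of power one. Farrell (1964) found the leading term of their expected sample size. Robbins and Siegmund (1974a) and Lai (1977) studied it further, and Agrawal, Ram and Ramdas (2026) obtain its order for general hypotheses. We claim no priority for what our lower bound says about a single sample. Our policy uses the method of mixtures (Robbins (1970)) and the invariant two-sample statistic of Robbins and Siegmund (1974b). As far as we know, neither term of (1) has been determined before for these bandit problems.

**2. Notation and results.** Policies may be randomized. Let $L(S,\mu,\Delta)$ denote the loss. Put

$$\ell(x)=\log\log(x+e^e),\qquad y=\ell(1/\Delta),\qquad H=H(\Delta)=y+\tfrac52\log y .$$

Then $1\le y\le H\le2y$, and $H$ differs by $o(1)$ from the sum of logarithms in (1). We have

$$\Big|\frac{dy}{d\Delta}\Big|=\frac{e^{-y}}{\Delta(1+e^e\Delta)}.\tag{2}$$

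We shall also use that $\ell(uv)\le\ell(u)+\ell(v)$, that $\ell(x)\le1+x/40$, and that $\ell(x)/\sqrt x$ decreases.

A set $I$ of experiments is a *transversal* if it meets every member of $\mathcal F$. For a probability distribution $\lambda$ on sets of experiments, put

$$q_S=q_S(\lambda)=\lambda\{I: I\not\subseteq S\}.$$

Call $\lambda$ *feasible* if it is carried by transversals and $q_S<1$ for every $S\in\mathcal F$.

THEOREM 1. *Fix a policy and a number $\mu$. Let $\lambda$ be the distribution of the set of experiments used infinitely often when all $n$ experiments have distribution $N(\mu,1)$. Then for every probability vector $(w_S)$ on $\mathcal F$,*

$$\limsup_{\Delta\to0}\ \sum_S w_S\,[\Delta^2L(S,\mu,\Delta)-2q_S(\lambda)H(\Delta)]\ge-40 .$$

*If the policy is finite, then $\lambda$ is feasible.*

THEOREM 2. *For every feasible $\lambda$ there is a policy with the following property. For each $D<\infty$ there is a constant $C=C(n,\lambda,D)$ such that*

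$$\Delta^2L(S,\mu,\Delta)\le2q_S(\lambda)H(\Delta)+C$$

*for all $S\in\mathcal F$, all $\mu$ and all $0<\Delta\le D$. In particular, the policy is finite.*

Define $c(\mathcal F)=\min_\lambda\max_{S\in\mathcal F}q_S(\lambda)$, the minimum being over distributions on transversals.

COROLLARY. *A finite policy exists if and only if any two members of $\mathcal F$ intersect. In that case some finite policy satisfies $\Delta^2\sup_{S,\mu}L\le2c(\mathcal F)H+O(1)$ as $\Delta\to0$, while for every finite policy and every $\mu$,*

$$\limsup_{\Delta\to0}\ [\Delta^2\max_SL(S,\mu,\Delta)-2c(\mathcal F)H(\Delta)]\ge-40 .$$

PROOF. If a feasible $\lambda$ exists, every $S\in\mathcal F$ contains a transversal, and so meets every member of $\mathcal F$. Conversely, if the members intersect, the uniform distribution on $\mathcal F$ is feasible. Then $c(\mathcal F)<1$, so a minimizing $\lambda$ is feasible and Theorem 2 applies to it. By the minimax theorem there is a vector $w$ with $\sum w_Sq_S(\lambda)\ge c(\mathcal F)$ for every $\lambda$ on transversals. Use this $w$ in Theorem 1. ∎

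**3. The lower bound.** This section contains the proof of Theorem 1. Fix the policy, $\mu$ and $S$. Write $\Pr_\Delta$ and $E_\Delta$ for the state $(S,\mu,\Delta)$, allowing $\Delta=0$. Let $N$ be the total number of trials outside $S$, so that $q=q_S=\Pr_0(N=\infty)$. When $N<\infty$, let $W$ be the sum of $\mu-X$ over the observations $X$ from these trials. Put $J=\Delta^2E_\Delta N/2$.

LEMMA 1. *On $\{N<\infty\}$ the law of the whole history under $\Pr_\Delta$ has density $\Lambda=\exp(\Delta W-\Delta^2N/2)$ with respect to $\Pr_0$. If $J<\infty$, then $E_\Delta(W-\Delta N)^2=E_\Delta N$ and $J=E_\Delta\log\Lambda$.*

PROOF. The likelihood ratio of the first $t$ trials converges to the density of the absolutely continuous part, and the singular part is carried by the set where it tends to infinity. On $\{N<\infty\}$ the ratio is eventually equal to $\Lambda$. If $E_\Delta N<\infty$, then $W-\Delta N$ is the limit of an $L^2$-bounded martingale, and has mean $0$ and variance $E_\Delta N$. ∎

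Regard $\Delta$ as a function of $y$, and put

$$m_0=m_0(y)=\frac1{\Delta^2y^2},\qquad m_1=\frac y{2\Delta^2},\qquad\varepsilon(y)={\Pr}_0(m_0<N<\infty),\qquad u(y)=y\,\varepsilon(y).$$

For large $y$ we have $m_0<m_1$, and $m_0$ increases, so that $\varepsilon$ is nonincreasing.

LEMMA 2. *For all sufficiently large $x$,*

$$\frac1x\int_x^{2x}(J-qH)\,dy\ge\frac{u(2x)-u(x)}2-20 .$$

PROOF. Let $x\le y\le2x$ and $A=H-\log^+u(x)$. Since $u(x)\le y$, we have $y\le A\le2y$. Put

$$\zeta=\frac{|W-\Delta N|}{\sqrt N},\qquad g(y)=E_0[e^{-\zeta};\,m_1<N<\infty],\qquad h(y)={\Pr}_0(m_0<N\le m_1).$$

We first show that

$$J\ge A\,{\Pr}_\Delta(N>m_1)-4-e^Ag(y).\tag{3}$$

This is clear if $J>2y$. Otherwise use the inequality $\Lambda\log\Lambda\ge a\Lambda-e^a$, with $a=A-\zeta$ on $\{m_1<N<\infty\}$ and $a=0$ elsewhere. Integrate it over $\{N<\infty\}$ with respect to $\Pr_0$. By Lemma 1,

$$E_\Delta[\zeta;N>m_1]\le(E_\Delta N/m_1)^{1/2}=(4J/y)^{1/2}<3,$$

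and (3) follows.

Suppose that the observations outside $S$ are read successively from one sequence, and those inside $S$ from another. The event $\{N>m\}$ involves at most $m$ terms of the first sequence. Pinsker's inequality therefore gives

$${\Pr}_\Delta(N>m_0)\ge{\Pr}_0(N>m_0)-\Delta\sqrt{m_0}\ge q+\varepsilon(2x)-1/y .$$

The likelihood ratio of at most $m_1$ terms has second moment at most $e^{y/2}$. Hence

$$A\,{\Pr}_\Delta(m_0<N\le m_1)\le2y\,(e^{y/2}h(y))^{1/2}\le1+y^2e^{y/2}h(y).$$

Substituting in (3), and using $\log^+u\le u/2$, we get

$$J-qH\ge\frac{u(2x)-u(x)}2-7-y^2e^{y/2}h(y)-e^Ag(y).\tag{4}$$

It remains to integrate the last two terms. By (2), $e^y|dy|\le|d\Delta|/\Delta$. For fixed $N$, the condition $m_0<N\le m_1$ implies $1/(4x^2)<\Delta^2N\le x$. Thus, for large $x$,

$$\int_x^{2x}y^2e^{y/2}h(y)\,dy\le2x^2e^{-x/2}\log(4x^3)\le x .$$

On $\{N>m_1\}$ we have $\sqrt y/\Delta<\sqrt{2N}$ and $N>m_0(x)$. For fixed $W$ and $N$, the integral of $e^{-\zeta}\sqrt N$ over all real $\Delta$ equals $2$. Since $e^A=e^yy^{5/2}/\max(1,u(x))$, Fubini's theorem gives

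$$\int_x^{2x}e^Ag(y)\,dy\le\frac{4x^2\cdot2\sqrt2\,\varepsilon(x)}{\max(1,u(x))}\le12x .$$

Together with (4), this proves the lemma. ∎

We can now prove Theorem 1. Let $\bar u$ be the average, with weights $w_S$, of the functions $u$ belonging to the different sets $S$. Since $\bar u\ge0$, we have $\limsup_k[\bar u(2^{k+1})-\bar u(2^k)]\ge0$. Averaging Lemma 2 over $S$, with $x=2^k$, gives the inequality of the theorem.

Suppose that the policy is finite. Then $\Pr_\Delta(N<\infty)=1$, so $q_S<1$ by Lemma 1. Suppose also that, with positive $\Pr_0$-probability, some $S'\in\mathcal F$ is used only finitely often. The state $(S',\mu+1,1)$ differs from $\Pr_0$ only on the experiments in $S'$. By the argument of Lemma 1, the same event has positive probability in that state, and the loss there is infinite. This contradiction shows that $\lambda$ is carried by transversals. Theorem 1 is proved.

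**4. The testing stage.** The policy for Theorem 2 alternates between two stages. A testing stage uses one transversal for as long as its experiments appear to be alike. A screening stage then selects another. Here we describe and analyze the first of these.

From now on $S$ is fixed and $0<\Delta\le D$. The letter $C$ denotes varying constants that depend only on $n$, $\lambda$ and $D$.

Write each transversal as a list of length $n$, repeating members if necessary. Call the list a *panel* and its positions *slots*. Each slot keeps its own observations. A panel is *pure* if all its slots are good, and *mixed* otherwise. A mixed panel has both good and bad slots, since it comes from a transversal.

A testing stage starts with a panel and a level $a\ge2$, and ignores earlier observations. Let $X_1,X_2,\dots$ be its observations. Let $N_j(t)$ and $T_j(t)$ be the number and the sum of those from slot $j$ in the first $t$ trials. Each slot is first used once. After $t\ge n$ trials, the next trial is made on the first slot that maximizes the index

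$$\frac{T_j(t)+\sqrt t}{N_j(t)}.\tag{5}$$

For a nonempty proper set $B$ of slots, let $N_B=\sum_{j\in B}N_j$. Let $\chi_s$ be $0$ if trial $s$ is in $B$ and $1$ otherwise, and let $\bar\chi_t$ be the average of $\chi_1,\dots,\chi_t$. Put

$$V_B(t)=\sum_{s\le t}(\chi_s-\bar\chi_t)^2=N_B(t)-\frac{N_B(t)^2}t,\qquad Z_B(t)=\sum_{s\le t}(\chi_s-\bar\chi_t)X_s .$$

Let $\nu$ be the probability measure on $(0,\infty)$ with $\nu(0,\delta]=1/\ell(1/\delta)$. By (2) its density is

$$f(\delta)=\frac{e^{-\ell(1/\delta)}}{\ell(1/\delta)^2\,\delta\,(1+e^e\delta)} .$$

Define

$$M_t=\frac1{2^n-2}\sum_B\int\exp\{\delta Z_B(t)-\delta^2V_B(t)/2\}\,\nu(d\delta).$$

The stage ends at $\tau=\inf\{t\ge n:M_t\ge a\}$. In the analysis we let the sampling rule (5) continue past $\tau$.

The next lemma is essentially that of Robbins and Siegmund (1974b).

LEMMA 3. *Suppose that the slots in $B$ have mean $\mu-\theta$ and the others have mean $\mu$, where $\theta\ge0$. Let $\mathcal G_t$ be generated by $X_s-X_1$, $s\le t$. Then $v=V_B(t+1)-V_B(t)$ is $\mathcal G_t$-measurable and lies in $[0,1]$. Given $\mathcal G_t$, the increment $Z_B(t+1)-Z_B(t)$ is $N(\theta v,v)$.*

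PROOF. The choice made by (5) depends only on differences of observations. Let $\xi_s$ be the standard normal error in trial $s$. By induction, $\mathcal G_t$ is generated by $\xi_s-\xi_1$, $s\le t$, and so is independent of $\xi_{t+1}-\bar\xi_t$. With $k=\chi_{t+1}-\bar\chi_t$ we have $v=k^2t/(t+1)$ and

$$Z_B(t+1)-Z_B(t)=\frac t{t+1}\,k\,(X_{t+1}-\bar X_t)=\theta v+\frac t{t+1}\,k\,(\xi_{t+1}-\bar\xi_t).$$

The last term has conditional variance $v$. ∎

The rule (5) gives a bad slot about $\sqrt t/\Delta$ of the first $t$ trials. This keeps the number of trials on bad slots within $O(\Delta^{-2})$ of the corresponding $V_B$. To make this precise, let $W_j(m)$ be the sum of the first $m$ errors of slot $j$. For $\theta>0$ put

$$U=\max_j\sup_{m\ge0}\,(|W_j(m)|-\theta m/4),\qquad R=n(1+U+4/\theta).$$

The exponential martingale inequality gives $\Pr(U>x)\le2ne^{-\theta x/2}$. Hence $ER^2\le C(1+\theta^{-2})$.

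LEMMA 4. *Suppose that all slots have means in $[\mu-\theta,\mu]$, and let $t\ge n$.*

(i) *For every slot $j$, $\sqrt t\le C(R+\theta N_j(t))$.*

(ii) *If some slot has mean $\mu$, then each slot $j$ of mean $\mu-\theta$ has $N_j(t)\le1+\max(U^2,4\sqrt t/\theta)$. Together these slots receive at most $R\sqrt t$ of the first $t$ trials.*

PROOF. For (i) we may assume $t\ge4n$, $t\ge8nU^2$ and $\sqrt t\ge8n/\theta$, since otherwise $\sqrt t\le CR$. Take the most used slot. Its last use came after $s$ trials, when it had $m\ge t/(2n)$ observations. Thus $s\ge t/(2n)\ge4U^2$. Its index at that time was at most

$$\mu+\theta/4+2\sqrt t/m\le\mu+3\theta/4 .$$

The index of $j$ was at least $\mu-5\theta/4+\sqrt s/(2N_j(t))$. Hence $\sqrt s\le4\theta N_j(t)$, which gives (i).

For (ii), suppose that $j$ is chosen after $s\ge\max(n,U^2)$ trials, when it has $m$ observations. Its index is at most $\mu-3\theta/4+2\sqrt s/m$, while a slot of mean $\mu$ has index at least $\mu-\theta/4$. So $m\le4\sqrt s/\theta$. This proves the first assertion. The second follows from $N_j(t)\le t$ and $\min(t,U^2)\le U\sqrt t$. ∎

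Two times, used only in the analysis, separate early from late stopping:

$$t_0=n+\lfloor(\Delta y)^{-2}\rfloor,\qquad t_1=\max\{t_0,\lfloor(y/(16n\Delta))^2\rfloor\}.$$

They satisfy

$$\Delta^2t_0\le C/y^2,\qquad\Delta^2t_1\le Cy^2,\qquad y/C\le\ell(t_0)\le Cy .\tag{6}$$

Write $\Pr_0$ for the law of a testing stage with a pure panel. Under $\Pr_0$ the distribution of $\tau$ depends only on $a$ and $n$. Put $\alpha=\alpha(a)=\Pr_0(\tau<\infty)$. The constants below do not depend on $a$.

LEMMA 5. *We have $\alpha\le1/a$, and*

$$E_0[\log(2\ell(\tau));\tau<\infty]\le C,\qquad{\Pr}_0(t_0<\tau<\infty)\le C/y,\qquad{\Pr}_0(t_0<\tau\le t_1)\le Ce^{-y}.$$

PROOF. By Lemma 3, $M_t$ is a nonnegative martingale with mean $1$, so $\alpha\le1/a$. The part of $M_t$ coming from any range of $\delta$ is also a martingale, with mean equal to the $\nu$-measure of that range.

Let $s$ be large and $\delta_s=(\log s)^2/\sqrt s$. Let $M'$ be the part of $M$ from $\delta>\delta_s$. Apply Lemma 4(i) with $\theta=(\log s)/\sqrt s$, and Markov's inequality to $R$. With probability at least $1-C/\log s$, every $N_j(s)$ is at least $s/(C\log s)$. On this event every $V_B(s)$ is at least $v_0=s/(C\log s)$, with a larger $C$.

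Since $\exp(\delta_sZ_B/4-\delta_s^2V_B/32)$ has mean $1$,

$${\Pr}_0\big(Z_B(s)>\delta_sV_B(s)/4,\ V_B(s)\ge v_0\big)\le\exp(-\delta_s^2v_0/32).$$

Outside all these exceptional events, $M'_s\le\exp(-\delta_s^2v_0/4)$. Now $\delta_s^2v_0=(\log s)^3/C$, so the maximal inequality gives

$${\Pr}_0\big(\sup_{t\ge s}M'_t\ge\tfrac14\big)\le C/\log s.\tag{7}$$

The martingale $M-M'$ has mean $\nu(0,\delta_s]\le C/\ell(s)$. Therefore $\Pr_0(s<\tau<\infty)\le C/\ell(s)$. This gives the first two displayed bounds.

For the third we may assume that $\Delta$ is small, so that $\log t_0\ge e^y$. Take $s=t_0$ and $\delta'=(t_1\log t_0)^{-1/2}$, and let $M''$ be the part of $M$ from $\delta\le\delta'$. As $V_B(t)\le t$, each integrand of $M_t$ has second moment at most $e^{\delta^2t}$. Hence

$$\operatorname{Var}M''_{t_1}\le e^{1/\log t_0}-1\le Ce^{-y}.$$

By Kolmogorov's inequality, $M''$ reaches $3/2$ by time $t_1$ with probability at most $Ce^{-y}$.

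On $(\delta',\delta_s]$ we have $|\log(\delta/\Delta)|\le3y$, and hence $f(\delta)\le Ce^{-y}/(y^2\delta)$. So the remaining part of $M$ has mean at most $Ce^{-y}$, and reaches $1/4$ with probability at most $Ce^{-y}$. Since $a\ge2$, these two bounds and (7) finish the proof. ∎

LEMMA 6. *Let the panel be mixed, and let $B$ be its set of bad slots. Then:*

(i) $|\Pr(\tau\le t_0)-\alpha|\le C/y$, *and* $E[\log(2\ell(\tau));\tau\le t_0]\le C$;

(ii) $\Pr(t_0<\tau\le t_1)\le C/y^2$;

(iii) $\frac12\Delta^2EN_B(\tau)\le(1-\alpha)H+2\log a+C$, *and* $\Delta E\sqrt\tau\le C(y+\log a)$.

PROOF. By Pinsker's inequality and (6), the law of the first $t_0$ trials is within $C/y$ in total variation of its law under $\Pr_0$. Now (i) follows from Lemma 5 and (6).

Take $\theta=\Delta$ in Lemma 4. For (ii) we may assume that $\Delta$ is small. By Lemma 4(ii), $N_B(t_1)\le y/(2\Delta^2)$ unless $U^2>y/(4n\Delta^2)$. The latter event has probability at most $C/y^2$. The squared likelihood ratio of the first $t_1$ trials equals $\exp(\Delta^2N_B(t_1))$ times the likelihood ratio for the gap $2\Delta$. By the Schwarz inequality and Lemma 5,

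$$\Pr\big(t_0<\tau\le t_1,\ N_B(t_1)\le y/(2\Delta^2)\big)\le(e^{y/2}\cdot Ce^{-y})^{1/2}.$$

This proves (ii).

For (iii), keep only the term $B$ in $M_t$, and only the range $|\delta-\Delta|\le\Delta/(2\sqrt y)$. On this range $f(\delta)\ge e^{-y}/(Cy^2\Delta)$. Jensen's inequality for the uniform distribution on the range gives

$$\log M_t\ge Y_t-H-C_1,\qquad\text{where}\quad Y_t=\Delta Z_B(t)-\frac{\Delta^2}2\Big(1+\frac1{12y}\Big)V_B(t)$$

and $C_1>0$ is a constant. Thus $Y_t<b=H+\log a+C_1$ for $n\le t<\tau$.

By Lemma 3, an increment of $Y$ is conditionally normal, with variance $\Delta^2v$ and mean $\beta v$, where

$$\beta=\frac{\Delta^2}2\Big(1-\frac1{12y}\Big).$$

If $\xi$ is $N(m,\sigma^2)$ with $m\ge0$, then $E(\xi-x)^+\le(m+\sigma)\Pr(\xi>x)$ for all $x\ge0$. The events $\{\tau>t,\ Y_{t+1}>b\}$, $t\ge t_0$, are disjoint. It follows that the expected overshoot of $Y_\tau$ over $b$, on $\{t_0<\tau<\infty\}$, is at most $C$. Also $E|Y_{t_0}|\le C$ by (6). Optional stopping now gives, for $t\ge t_0$,

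$$\beta\,E[V_B(\tau\wedge t)-V_B(t_0);\tau>t_0]\le b\Pr(\tau>t_0)+C .$$

Let $t\to\infty$, and use (i) and $H\le2y$. We obtain

$$\tfrac12\Delta^2EV_B(\tau)\le(1-\alpha)H+2\log a+C .$$

By Lemma 4(ii), $N_B(t)=V_B(t)+N_B(t)^2/t\le V_B(t)+R^2$. This proves the first bound in (iii). The second follows from it and Lemma 4(i). In particular, $\tau<\infty$ almost surely. ∎

**5. The screening stage and the upper bound.** We now complete the policy and prove Theorem 2. Put $\gamma=1/(400n)$. By the law of the iterated logarithm we can fix $K$, with $e^{-2K}\le1/(4n)$, such that a standard normal random walk ever falls below $-K\sqrt{m\ell(m)}$ with probability at most $1/(4n)$.

Suppose that a testing stage has ended at $\tau=t$. Put

$$z=\ell(t),\qquad d=\gamma z/\sqrt t .$$

Call the most used slot (the first, in case of a tie) the *reference slot*. Take $t$ new observations from it, and let $\bar x$ be their average.

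Next draw candidate panels independently from $\lambda$, at most $\lceil z\rceil$ of them. From each slot of a candidate take new observations $X'_1,X'_2,\dots$. The slot *fails*, and its sampling stops, at the first $m\le t$ with

$$\sum_{s\le m}(X'_s-\bar x+2d)<-K\min\{1/d,\ \sqrt{m\ell(m)}\}.\tag{8}$$

It *passes* if this has not happened after $t$ observations. The first candidate whose slots all pass becomes the new panel. If there is none, one more panel is drawn from $\lambda$ and adopted without examination. A testing stage then begins with the new panel and the level $2z$.

The policy starts with a testing stage of level $2$ and a panel drawn from $\lambda$. Nothing in its definition depends on $S$, $\mu$, $\Delta$ or $D$. Write $q=q_S<1$.

LEMMA 7. *The following hold conditionally on the history up to the end of a testing stage of length $t$.*

(i) *The expected number of trials in the screening stage is at most $Ct$. The new panel is mixed with probability at most $q$.*

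(ii) *Suppose that the reference slot is good and $t>t_1$. Then the expected loss in the screening stage is at most*

$$C\Delta^{-2}+C\min\{1/(d\Delta),\ y/\Delta^2\},\tag{9}$$

*and the new panel is mixed with probability at most $C/z^2$.*

PROOF. Given $\bar x$, slots pass independently, and a bad slot is no more likely to pass than a good one. All panels have $n$ slots. So all pure candidates have the same chance of acceptance, and no mixed candidate has a larger one. This gives the bound $q$.

Let $\Gamma$ be the event that $\bar x$ is within $d$ of the mean of the reference slot. Then $\Pr(\Gamma^c)\le1/(td^2)=(\gamma z)^{-2}$. On $\Gamma$, the terms in (8) for a good slot have mean at least $d$. Such a slot fails with probability at most $e^{-2K}+1/(4n)\le1/(2n)$. So on $\Gamma$ each candidate is accepted with probability at least $(1-q)/2$. The expected number of candidates is therefore at most

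$$2/(1-q)+\lceil z\rceil(\gamma z)^{-2}\le C.\tag{10}$$

This proves (i).

In (ii) we have $t>(y/(16n\Delta))^2$. Since $\ell(t)/\sqrt t$ decreases and $\ell(y^2/\Delta^2)\le2\ell(y)+2y\le5y$, it follows that $d\le80n\gamma\Delta<\Delta/4$.

The event $\bar x<\mu-\Delta/4$ has probability at most $\exp(-t\Delta^2/32)$. The loss on it is at most $nt\lceil z\rceil\le C\Delta t^{3/2}$, because $z=d\sqrt t/\gamma$. So this event contributes at most $C\Delta^{-2}$.

Suppose now that $\bar x\ge\mu-\Delta/4$. The terms in (8) for a bad slot then have mean at most $-\Delta/4$. Let $W(m)$ be the sum of its first $m$ errors, and let $U'=\sup_{m\ge0}(W(m)-\Delta m/8)$, so that $EU'\le4/\Delta$. If the slot has not failed after $m$ observations, then

$$\Delta m/8\le U'+K\min\{1/d,\sqrt{m\ell(m)}\}.$$

Hence either $m\le16U'/\Delta$, or both $m\le16K/(d\Delta)$ and $m\le(16K/\Delta)^2\ell(m)$. The last inequality implies $m\le Cy/\Delta^2$. Thus the conditional expected loss from each candidate is bounded by (9). By (10), so is the total.

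Finally, on $\Gamma$ we have $\bar x\ge\mu-\Delta/4$. A bad slot can then pass only if

$$W(t)\ge td-K/d=\sqrt t\,\big(\gamma z-K/(\gamma z)\big),$$

which has probability at most $C/z^2$. On $\Gamma$, the probability that no candidate is accepted is at most $((1+q)/2)^z\le C/z^2$. Together with (10) and the bound on $\Pr(\Gamma^c)$, this proves the last assertion. ∎

We turn to Theorem 2. A *cycle* is a testing stage together with the screening stage, if any, that follows it. To a cycle with level $a$, and $\alpha=\alpha(a)$, assign the number

$$\Phi=\begin{cases}\alpha qH&\text{if the panel is pure,}\\ \alpha qH+(1-\alpha)H+A\log a&\text{if the panel is mixed.}\end{cases}$$

The constant $A>0$ will be chosen below, and the constants $C$ do not depend on it. Let $\Phi'$ be the corresponding number for the next cycle, with $\Phi'=0$ if $\tau=\infty$. Let $G$ be $\Delta^2/2$ times the number of trials outside $S$ in the present cycle. We claim that, given the history at the start of the cycle,

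$$E(G+\Phi')\le\Phi+C(1+A).\tag{11}$$

By Lemma 7(i), whenever $\tau<\infty$,

$$E(\Phi'\mid\text{testing stage})\le qH+A\log(2\ell(\tau)).\tag{12}$$

Suppose first that the panel is pure. Then testing costs nothing, and the reference slot is good. Separate the cases $\tau\le t_0$, $t_0<\tau\le t_1$ and $t_1<\tau<\infty$. Lemmas 5 and 7 give

$$EG\le C\Delta^2t_0+C\Delta^2t_1e^{-y}+(C/y)\,y\le C .$$

By (12) and Lemma 5, $E\Phi'\le\alpha qH+CA$. So (11) holds.

Suppose next that the panel is mixed. By Lemma 6(iii), testing contributes at most $(1-\alpha)H+2\log a+C$ to $EG$. For the screening loss and $\Phi'$ we distinguish three events.

(a) The event $\tau\le t_0$. Screening contributes at most $C\Delta^2t_0\le C$. By (12) and Lemma 6(i), $\Phi'$ contributes at most $\alpha qH+C(1+A)$.

(b) The event that $\tau>t_1$ and the reference slot is good. Here $z\ge y/C$. By (9) and Lemma 6(iii), screening contributes at most

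$$C+C\Delta E\sqrt\tau/y\le C(1+\log a).$$

Since $\alpha(2z)\le1/(2z)$, Lemma 7(ii) bounds the conditional expectation of $\Phi'$ by

$$H/(2z)+Cz^{-2}(H+A\log2z)\le C(1+A).$$

(c) The remaining event $\mathcal E$. If the reference slot is bad, Lemma 4(ii) with $\theta=\Delta$ gives $\tau/n\le R\sqrt\tau$, that is, $\tau\le n^2R^2$. By Lemma 6(ii) and Markov's inequality, $\Pr(\mathcal E)\le C/y^2$. Moreover,

$$E[\tau;\mathcal E]\le t_1\Pr(\mathcal E)+n^2ER^2\le C\Delta^{-2}.$$

So screening contributes at most $C$. Also $\log(2\ell(\tau))\le\ell(\tau)\le3y+\Delta^2\tau$. By (12), $\Phi'$ contributes at most $C(1+A)$.

Adding these contributions, we find

$$E(G+\Phi')\le\alpha qH+(1-\alpha)H+C_2\log a+C(1+A),$$

where $C_2$ does not depend on $A$. The choice $A=C_2$ proves (11).

Given the history up to the end of the preceding testing stage, a cycle has a pure panel with probability at least $1-q$. Such a panel is kept forever with probability at least $1/2$. The expected number of cycles is therefore at most $2/(1-q)$. For the first cycle, $E\Phi=qH+qA\log2$. Summing (11) over the cycles, and using $\Phi\ge0$, we obtain

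$$\tfrac12\Delta^2L(S,\mu,\Delta)\le qH+C .$$

Theorem 2 is proved.

**6. Examples.** The first two examples evaluate the constant. The other two concern the myopic policy and the assumption of normality.

EXAMPLE 1. Let exactly $k$ of the $n$ experiments be good, in any positions. By the corollary, a finite policy exists if and only if $k>n/2$. The transversals are the sets with at least $n-k+1$ elements. A set of size $r$ lies in a uniformly chosen $S$ with probability $\binom kr/\binom nr$, which is nonincreasing in $r$. The uniform distribution on the smallest transversals is therefore optimal, and

$$c(\mathcal F)=1-\binom k{n-k+1}\Big/\binom n{n-k+1}.$$

For $k=n-1$ this is $2/n$, which gives the formula in the abstract.

EXAMPLE 2. Let exactly $k$ experiments be good, where now $1\le k<n$ is arbitrary, and suppose that $\mu$ is known but $\Delta$ is not. Then (1) holds, in the same sense, with $1-k/n$ in place of $c(\mathcal F)$.

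For the lower bound use Theorem 1 with uniform $w$. A nonempty set lies in a uniformly chosen $S$ with probability at most $k/n$.

For the upper bound, adjoin an experiment $0$ that is always good, and simulate its observations. Apply Theorem 2 with $\lambda$ uniform on the pairs $\{0,i\}$, so that $q_S=1-k/n$. The resulting policy makes infinitely many real trials, since by Lemma 4(i) its last testing stage uses every slot infinitely often.

Thus, with $\mu$ known, the constant is $1-1/n$ in model (A) and $1/n$ in model (B). In model (B) with $n\ge3$, not knowing $\mu$ exactly doubles both leading terms.

EXAMPLE 3. The myopic policy cannot be made finite by placing a prior on the unknown means. In model (B), let $S$ be uniform and independent of $(\mu,\Delta)$, which has any proper prior. Number the experiments so that the first trial is on experiment 1 with positive probability.

While only experiment 1 is used, the posterior probabilities $s_i$ of being bad satisfy $s_2=\dots=s_n$. Under the mixture in which experiment 1 is good, $r_t=s_1/s_2$ is a nonnegative martingale starting at $1$. The first observation is strictly stochastically smaller when experiment 1 is bad, so $r_1<1$ with positive probability. By the maximal inequality, with positive probability $r_t<1$ for all $t\ge1$. On this event the myopic policy never leaves experiment 1.

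The event therefore has positive probability for independent $N(m,1)$ observations, for some $m$. In any state where experiment 1 is bad and has mean $m$, the loss is infinite.

EXAMPLE 4. Finiteness alone does not require normality. Suppose that any two members of $\mathcal F$ intersect, and let $P\ne Q$ be arbitrary unknown distributions on the line. We use a test of the kind introduced by Darling and Robbins (1968). Choose $\varepsilon_m\to0$ with $\sum_m2n\exp(-2m\varepsilon_m^2)\le1/2$.

Run through the members $I$ of $\mathcal F$ cyclically. Sample the experiments of $I$ afresh, in rounds. Leave $I$ after round $m$ if two of their empirical distribution functions differ somewhere by more than $2\varepsilon_m$.

An empirical distribution function of $m$ observations has uniform error greater than $\varepsilon$ with probability at most $2\exp(-2m\varepsilon^2)$ (Massart (1990)). So $I=S$ is kept forever with probability at least $1/2$ at each visit. A set $I\not\subseteq S$ contains both a good and a bad experiment, and is left after a finite expected time. This one policy therefore has finite loss for all $P\ne Q$.
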